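# A short proof of the Jackson–Jordán theorem on vertex connectivity augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson and Jordán showed that, for each fixed $k$, a graph can be made $k$-vertex-connected with the fewest new edges in polynomial time. Their algorithm rests on a min-max formula that holds when the optimum is large in terms of $k$. We give a shorter proof of both results, with the same running time and a slightly lower threshold for the formula. The proof assumes only Menger's theorem and Mader's theorem on cycles of critical edges. An exchange step, which undoes one earlier split and performs two new ones, allows us to dispense with independence free graphs, forest augmentations and detachments.

## 1 Introduction

A graph is *$k$-connected* if it has more than $k$ vertices and cannot be disconnected by removing fewer than $k$ of them. Let $G=(V,E)$ be a simple graph with $|V|\ge k+1$. A set $F$ of new edges is *augmenting* if $G+F$ is $k$-connected, and $a_k(G)$ denotes the least size of such a set. It is not known whether $a_k(G)$ can be computed in polynomial time when $k$ is part of the input. Jackson and Jordán [5] solved the problem for every fixed $k$. For $(k-1)$-connected graphs and arbitrary $k$, Jordán [6] found near optimal solutions and Végh [9] found optimal ones. Korhonen and Thorup [7] gave an algorithm parameterized by both $k$ and the optimum, which also works when only prescribed edges may be added.

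In this paper we reprove the main results of [5], for which we know of no other proof. We need some notation to state them. For $X\subseteq V$, let $N(X)$ consist of the vertices outside $X$ with a neighbour in $X$. Put $n(X)=|N(X)|$, $X^+=X\cup N(X)$ and $X^*=V-X^+$. A *fragment* is a set $X$ with $X\neq\emptyset\ne X^*$. A *cut* is a vertex set, possibly empty, whose removal leaves a disconnected graph.

Let $t(G)$ be the maximum of $\sum_i(k-n(X_i))$ over families of disjoint fragments $X_i$. An augmenting set has at least $k-n(X_i)$ ends in $X_i$. For a set $K$ of $k-1$ vertices, let $b(K)$ count the components of $G-K$, and put
$$\delta(K)=\max(\{0\}\cup\{k-d(x):x\in K\}).$$
An augmenting set has at least $b(K)-1$ edges avoiding $K$ and at least $\delta(K)$ edges meeting $K$. Write $b(G)$ and $b^*(G)$ for the maxima of $b(K)$ and $b(K)+\delta(K)$. Then
$$a_k(G)\ge\max\{b^*(G)-1,\lceil t(G)/2\rceil\}.\tag{1}$$

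Put $\theta(k,1)=16k^3$, and $\theta(k,r)=\max\{180r^3k^2,\,270rk^3\}$ for $r\ge2$.

**Theorem 1.1.** *Let $G$ be $(k-r)$-connected, where $1\le r\le k$, and suppose that $a_k(G)\ge\theta(k,r)$. Then*
$$a_k(G)=\max\{b^*(G)-1,\lceil t(G)/2\rceil\}.$$
*If $r=1$, then $b^*(G)$ may be replaced by $b(G)$.*

**Theorem 1.2.** *There is an algorithm that finds a smallest augmenting set and has the following running times. If $G$ satisfies the hypotheses of Theorem 1.1, it takes time $O(|V|^5)$, even when $k$ is part of the input. If $a_k(G)$ is bounded by a function of $k$, it takes time $O(c_k|V|^3)$, where $c_k$ depends only on $k$ and that function. In particular, it always takes time $O(|V|^5+c_k|V|^3)$.*

The thresholds in [5, Theorems 4.27 and 4.34] are $20k^3$ for $r=1$ and $10(r+2)^3(k+1)^3$ for $r\ge2$. Ours are no larger, since $(r+2)^3\ge27r$, $(k+1)^3\ge(r+2)k^2$ and $(r+2)^4\ge18r^3$.

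Like [5], we use the splitting off method of Cai and Sun [3] and Frank [4], which was applied to vertex connectivity in [6]. We also take three ideas from [5]: first reaching a $(k-1)$-connected graph, creating a supply of "passive" vertices, and raising a local connectivity by two splits. Undoing a split in order to perform two others is a known device in edge-connectivity augmentation [1, 2].

The saving comes from postponing the bound $b^*(G)-1$ to the very end. In Section 4 we split, without regard to this bound, until we reach what we call a clean pair. In Section 3 we show that a clean pair can get stuck only at a single cut $K$, and we then correct the earlier splits that were wasteful for $K$. The formula for independence free graphs [5, Theorem 3.12] is neither used nor reproved. References to lemmas of [5] are for credit only, and follow the numbering of the technical report.

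## 2 Preliminaries

This section contains the facts we need about minimum cuts and splittings. Parallel edges do not affect vertex connectivity, so we tolerate them during the construction and discard them at the end.

### 2.1 Submodularity and minimal augmenting sets

The function $n$ is submodular on the subsets of $V$, because $|X^+|$ is. Let $\kappa(u,v)$ be the least size of a cut separating $u$ from $v$, with $\kappa(u,v)=\infty$ for adjacent vertices. A *$uv$-side* is a set $X$ with $u\in X$, $v\in X^*$ and $n(X)=\kappa(u,v)$. By submodularity, sides are closed under union and intersection.

A new edge destroys a side $X$ precisely when it joins $X$ to $X^*$. If it destroys all sides then $\kappa(u,v)$ increases. Otherwise the sides of the new graph are the surviving ones. In particular, if $X_0$ is the smallest side and $X_1$ the largest, then any edge from $X_0$ to $X_1^*$ increases $\kappa(u,v)$.

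We use Mader's theorem [8]: *if $C$ is a cycle in a simple $k$-connected graph and the deletion of any one edge of $C$ destroys $k$-connectivity, then $C$ has a vertex of degree $k$.* The following lemma combines [5, Lemmas 2.7 and 5.1].

**Lemma 2.1.** *Let $\mu:V\to\mathbb Z_{\ge0}$ have support $S$ and satisfy $n(X)+\mu(X)\ge k$ for all fragments $X$ of $G$.*

*(a) Some smallest augmenting set has all its ends in $S$.*

*(b) A nonempty inclusionwise minimal augmenting set with all its ends in $S$ has fewer than $\mu(V)$ edges.*

*Proof.* (a) Let $F$ be a smallest augmenting set and $uv\in F$. In $G+F-uv$ we have $\kappa(u,v)=k-1$, and each cut of size less than $k$ leaves just two components, one containing $u$ and one containing $v$. The sets $X_0$ and $X_1^*$ of this graph are fragments of $G$ with fewer than $k$ neighbours, so they contain vertices $x$ and $y$ of $S$. Hence $F-uv+xy$ is augmenting. Treat each edge of $F$ in this way.

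(b) Let $F$ be such a set, and let $B$ consist of the vertices of $S$ whose degree in $G+F$ exceeds $k$. By Mader's theorem, $F$ induces a forest on $B$. If $x\in S-B$ is incident with $F$, then $\{x\}$ is a fragment of $G$ and $d_F(x)=k-d_G(x)\le\mu(x)$. Thus $|F|\le\mu(S-B)+|B|-1$ if $B\ne\emptyset$, and $2|F|\le\mu(V)$ otherwise. □

### 2.2 Extensions and splittings

Let $H$ be a graph on $V$ and let $m:V\to\mathbb Z_{\ge0}$. We picture $m(v)$ *stubs* at each vertex $v$; they stand for edges from $v$ to an extra vertex. A stub and its vertex are denoted by the same letter. The function
$$f(X)=n_H(X)+m(X)$$
is submodular. A connected set that has a stub and meets $X^+$ either meets $N(X)$ or lies in $X$. Consequently,
$$f(X)\ge j\quad\text{if $X^+$ meets $j$ disjoint connected sets, each with a stub.}\tag{2}$$

A nonempty set $X$ is *tight* if $f(X)=k$. We call $(H,m)$ a *$k$-extension* if every stub lies in a tight set and
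$$f(X)\ge k\quad\text{for all nonempty }X\subseteq V.\tag{3}$$
Any minimal $m$ satisfying (3) gives a $k$-extension. Note that (3) is required of all nonempty sets, not only of fragments. It implies that each nonempty set with fewer than $k$ neighbours has a stub.

By submodularity, the union of two intersecting tight sets is tight. So the maximal tight sets are disjoint. We write $T_x$ for the one containing the stub $x$.

**Lemma 2.2.** *Let $(H,m)$ be a $k$-extension, where $H$ is $(k-r)$-connected and $r\ge1$. Then $m(v)\le r$ for all $v$. If $m(V)>r(k+1)$, then $m(V)=t(H)$, and each nonempty $X$ with $f(X)\le k+1$ satisfies $m(X)\le f(X)-k+r$.*

*Proof.* Let $v$ lie in a tight set $T$. If $T=\{v\}$ then $m(v)=k-n(T)\le r$. Otherwise $k\le f(T-v)\le k+1-m(v)$, so $m(v)\le1$.

Suppose $m(V)>r(k+1)$. If $X\neq\emptyset$ and $f(X)\le k+1$, then $m(X^+)\le rf(X)<m(V)$. So $X$ is a fragment, and $n(X)\ge k-r$. In particular, the maximal tight sets are disjoint fragments covering the stubs, which gives $t(H)\ge m(V)$. The reverse inequality follows from (3). □

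To *split* two stubs $x,y$ is to delete them and add the edge $xy$. This lowers $f(X)$ by two if $x,y\in X$, and by one if one of them is in $X$ and the other in $N(X)$. Otherwise $f(X)$ is unchanged. If the split preserves (3), we call it *admissible* and call $y$ a *partner* of $x$. Tight sets then stay tight, so we obtain another $k$-extension.

Two stubs $x,y$ are *twins* if $T_x\ne T_y$ and these sets have the same neighbourhood $K$, of size $k-1$. Each of the two sets then has exactly one stub, and so is a component of $H-K$. Every nonempty subset of $T_x$ or $T_y$ has at least $k-1$ neighbours. By Menger's theorem, $x$ has a fan of $k-1$ paths to $K$ inside $T_x\cup K$, and likewise for $y$. Thus
$$\text{twins $x,y$ are joined by $k-1$ openly disjoint paths in }T_x\cup K\cup T_y.\tag{4}$$

The next lemma does the work of [5, Lemma 4.2].

**Lemma 2.3.** *Let $(H,m)$ be as in Lemma 2.2, with $m(V)>r(k+1)$, and let $x$ be a stub. At most $rk$ stubs, including $x$, are neither partners nor twins of $x$.*

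*Proof.* Write $T=T_x$. Let $\mathcal D$ be the family of maximal sets $X$ with $x\in X$ and $f(X)\le k+1$. By submodularity, a member of $\mathcal D$ contains every tight set it meets. Distinct $X,X'\in\mathcal D$ have $f(X\cup X')\ge k+2$, so $X\cap X'$ is tight and equals $T$.

Define a *part* to be a set $X-T$ with $X\in\mathcal D$, or a maximal tight set contained in no member of $\mathcal D$. The parts are disjoint and cover the stubs outside $T$. By Lemma 2.2, $T$ and each part have at most $r$ stubs. Hence at most $rk$ stubs lie in $T$ or in parts meeting $N(T)$.

Let $y$ be a stub in any other part $Y$, and suppose it is not a partner of $x$. Since $T_y\subseteq Y$, no edge joins $T_y$ to $T$. The split can therefore violate (3) only on a set that contains $x$ and $y$ and has $f\le k+1$. So $T\cup Y\in\mathcal D$, and
$$k+1\ge f(T\cup Y)=k+m(Y)+|N(Y)-N(T)|.$$
Thus $m(Y)=1$ and $N(Y)\subseteq N(T)$. Now $f(Y)\ge k$ forces $N(Y)=N(T)$ and $n(Y)=k-1$. So $Y=T_y$, and $y$ is a twin of $x$. □

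The parameter $b^*$ enters the construction only through the following count, which is related to [5, Lemma 4.3].

**Lemma 2.4.** *Let $(G,m)$ be a $k$-extension, where $G$ is $(k-r)$-connected, $r\ge1$ and $t=m(V)\ge12rk$. Then every set $K$ of $k-1$ vertices satisfies*
$$b(K)-1+m(K)\le\max\{b^*(G)-1,\ t/2\}.$$

*Proof.* Put $b=b(K)$. We may assume $m(K)>0$. Each component $C$ of $G-K$ has $m(C)\ge1+|K-N(C)|$. By (2), a vertex of $K$ that lies in a tight set is adjacent to at most $k$ components. If $K$ has two such vertices, then $t\ge3b-2k$, and so $b+m(K)\le t/3+2rk\le t/2$.

Otherwise there are a vertex $x$ and a tight set $T$ with $m(K)=m(x)$ and $T\cap K=\{x\}$. If $T=\{x\}$, then $m(K)=k-d(x)\le\delta(K)$ and we are done. If not, $T$ meets a component $C$. Let $j$ be the number of other components adjacent to $x$. Each of them contributes to $f(T)$ as in (2), so
$$k=f(T)\ge f(T\cap C)-1+m(x)+j.$$
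Hence $m(x)=1$ and $j=0$. All components other than $C$ then have at least two stubs, so $t\ge2b$, as required. □

## 3 Clean Pairs

A cut is *small* if it has fewer than $k$ vertices. Let $S\subseteq V$ with $|S|\ge2$, and regard each vertex of $S$ as carrying one stub. The pair $(H,S)$ is *clean* if every small cut $Z$ of $H$ has the following properties:

- $|Z|=k-1$;
- $Z\cap S=\emptyset$;
- every component of $H-Z$ meets $S$.

In a clean pair every fragment has at least $k-1$ neighbours, and it has a stub if equality holds. Adding a path with vertex set $S$ makes $H$ $k$-connected, so our aim is to reduce $|S|$. Condition (3) plays no role in this section.

**Lemma 3.1.** *Let $(H,S)$ be clean, with $|S|\ge4$. Either some split gives a clean pair, or $H$ has a small cut $K$ such that each component of $H-K$ has exactly one stub.*

*Proof.* Suppose that no split gives a clean pair, and let $x,y\in S$. Every cut of $H+xy$ is a cut of $H$, so some small cut of $H+xy$ leaves a component $X_{xy}$ that misses $S-\{x,y\}$. This component meets $S$, and it contains both or neither of $x,y$. So $X_{xy}$ is a fragment of $H$ with $k-1$ neighbours, and $X_{xy}\cap S=\{x,y\}$.

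Fix $x,y$, and let $z$ be any third stub. The four sets
$$X_{xy}\cap X_{xz}\cap X_{yz}^*,\quad X_{xy}\cap X_{xz}^*\cap X_{yz},\quad X_{xy}^*\cap X_{xz}\cap X_{yz},\quad X_{xy}^*\cap X_{xz}^*\cap X_{yz}^*$$
contain $x$, $y$, $z$ and a fourth stub, respectively. Each has at least $k-1$ neighbours. Any two of them are separated by two of the three cuts $N(X_{xy})$, $N(X_{xz})$, $N(X_{yz})$, and each cut has two of the sets on either side.

It follows that a vertex in the neighbourhoods of $i$ of the four sets lies in at least $\min\{i,3\}$ of the cuts. The cuts have total size $3(k-1)$, so at least $k-1$ vertices have $i=4$. (This count is an instance of [5, Proposition 2.2].) Hence all three cuts equal $K=N(X_{xy})$. As $z$ was arbitrary, $K$ separates every two stubs. □

We come to the exchange step.

**Lemma 3.2.** *Let $(H,S)$ be clean. Let $K$ be a small cut such that $H-K$ has components $C_1,\dots,C_p$, where $p\ge4$ and $S\cap C_i=\{z_i\}$. Let $ab$ be an edge on a cycle of $H[C_1]$.*

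*(a) A small cut of $H-ab$ that separates two vertices of $K$ contains $C_2\cup\dots\cup C_p$.*

*(b) If there is no such cut, then $H'=H-ab+az_2+bz_3$ and $S'=S-\{z_2,z_3\}$ form a clean pair.*

*Proof.* In $H-ab$, each $C_i$ is connected and has neighbourhood $K$.

(a) Let $Z$ be such a cut. It meets every $C_i$. Partition $V-Z$ into sets $X,Y$, both meeting $K$, with no edge of $H-ab$ between them. Suppose that one of them, say $X$, meets $C_j$ for some $j\ge2$. The set $X\cap C_j$ has at least $k-1$ neighbours, all in $(Z\cap C_j)\cup(K-Y)$. Hence $|Z\cap C_j|\ge|K\cap Y|$.

For $i\ne j$, the number of neighbours of $Y\cap C_i$ in $H-ab$ is therefore at most
$$|Z\cap C_i|+|Z\cap K|+|K\cap Y|\le|Z\cap(C_i\cup K\cup C_j)|\le k-3.$$
In $H$ this number is at most $k-2$, so $Y\cap C_i=\emptyset$. Thus $Y\subseteq K\cup C_j$. In particular $Y$ avoids $a$ and $b$, so $N_H(Y)\subseteq Z$, and $Y$ has a stub, which must be $z_j$. Now $Y$ meets $C_j$, and the same argument gives $z_j\in X$, a contradiction.

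(b) Let $Z$ be a small cut of $H'$. The three required properties hold if $Z=K$. Otherwise $K-Z$ is nonempty and lies in a single component $Y$ of $H'-Z$. Let $X$ be any other component. It suffices to show that $|Z|=k-1$, that one stub of $S'$ is in $X$, and that the rest are in $Y$.

Suppose that $X$ meets $C_i$ for some $i\ge2$. Then $N_H(X\cap C_i)\subseteq Z$. So $|Z|=k-1$, $Z\subseteq C_i\cup K$ and $z_i\in X$. All the other $C_j$ lie in $Y$. Since $z_2$ and $z_3$ have neighbours in $C_1$, we have $i\ge4$, as required.

Otherwise $X\subseteq C_1$. Every vertex of $N_H(X)$ lies in $Z\cap(C_1\cup K)$, except possibly one end of $ab$. If this exception occurs, the other end is in $X$, so $Z$ contains $z_2$ or $z_3$. Hence
$$k-1\le n_H(X)\le|Z\cap(K\cup C_1\cup C_2\cup C_3)|.$$
It follows that $|Z|=k-1$, $z_1\in X$ and $C_4,\dots,C_p\subseteq Y$. □

A clean pair $(H,S)$ is *robust* if at least one of the following holds:

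(R1) $|S|\ge2k$;

(R2) whenever a small cut of $H$ leaves three or more components, each has at least $k$ vertices.

**Theorem 3.3.** *Let $(G,m)$ and $t$ be as in Lemma 2.4. If some sequence of splits leads from $(G,m)$ to a robust clean pair $(H_0,S_0)$, then $a_k(G)\le\max\{b^*(G)-1,\lceil t/2\rceil\}$.*

*Proof.* We modify $(H_0,S_0)$ by splits and exchanges, keeping it clean. Denote the current pair by $(H,S)$, with $H=G+F$ and $p=|S|$. Both operations preserve the identity $d_F(v)+|S\cap\{v\}|=m(v)$. At the end we add a path on $S$, obtaining $|F|+p-1=(t+p)/2-1$ new edges in all. If $p$ ever becomes $2$ or $3$, this number is $\lceil t/2\rceil$ and we stop. So assume throughout that $p\ge4$.

Split until Lemma 3.1 gives a cut $K$ with one stub in each component. Call an edge of $F$ *wasted* if it lies on a cycle of $H-K$. Applying Lemma 3.2(b) to a wasted edge lowers $p$ by two and again leaves one stub in each component of $H-K$. The two new edges are bridges of $H-K$, and all old bridges remain bridges.

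We claim that exchanges can be performed until no edge is wasted. Under (R2), every component of $H-K$ has at least $k$ vertices, so Lemma 3.2(a) shows that every exchange is permitted. Under (R1) we proceed in two stages.

First exchange wasted edges that do not belong to $H_0$, for as long as there are any. Here $H-ab\supseteq H_0$, so no small cut of $H-ab$ contains $z_2\in S_0$. By Lemma 3.2(a), these exchanges are permitted.

When the first stage ends, $H$ has $(|S_0|-p)/2$ edges outside $H_0$. Their ends are in $S_0$, so they avoid $K$, and they are all bridges of $H-K$. Thus $H_0-K$ has $p+(|S_0|-p)/2\ge k$ components, each with neighbourhood $K$. All edges between these sets are bridges of $H-K$, and this stays true under further exchanges. So each of the sets stays connected when a wasted edge $ab$ is deleted. A small cut of $H-ab$ misses one of them, and hence cannot separate two vertices of $K$. All remaining exchanges are therefore permitted, and the claim follows.

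Once no edge is wasted, exactly $b(K)-p$ edges of $F$ avoid $K$, where $b(K)$ refers to $G$. At most $m(K)$ edges of $F$ meet $K$. Thus $|F|+p-1\le b(K)-1+m(K)$, and Lemma 2.4 completes the proof. □

## 4 Graphs with Large Augmentation Number

It remains to reach a robust clean pair from an extension with many stubs.

### 4.1 Raising Local Connectivity

The following lemma is used twice. It replaces [5, Lemmas 4.23 and 4.32], which are the source of the idea of spending two splits on one unit of connectivity.

**Lemma 4.1.** *Let $k\ge2$, and let $(H,m)$ be a $k$-extension, where $H$ is $(k-r)$-connected and $r\ge1$. Let $J=H$, or $J=H-z$ for a stub $z$, and suppose $a_{k-1}(J)\le e$. Divide the stubs in $J$ into free and protected ones so that*

*(i) there are more than $3rk(k+e+2)+4re$ free stubs, and*

*(ii) each fragment $X$ of $J$ with $n_J(X)\le k-2$ that has a protected stub has more than $4re$ free stubs.*

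*Then $J$ can be made $(k-1)$-connected by at most $2re$ admissible splits of free stubs.*

*Proof.* Put $D=rk+k$. At every stage, each stub $x$ in $J$ has the following property:
$$\text{at most $D$ stubs $y$ with $\kappa_J(x,y)\le k-2$ fail to be partners of $x$.}\tag{5}$$
Indeed, if such a $y$ is a twin of $x$, then (4) shows that $J=H-z$ and $z\in N(T_x)$. In that case $x$ has at most $k$ twins, by (2) applied to $T_z$. So (5) follows from Lemma 2.3.

Choose at most $e$ edges whose addition makes $J$ $(k-1)$-connected. It suffices to achieve $\kappa_J(u,v)\ge k-1$ for each chosen edge $uv$, since any remaining cut of size at most $k-2$ would separate one of these pairs. Initially $\kappa_J(u,v)\ge k-r-1$. So we need only show that, when $j=\kappa_J(u,v)\le k-2$, at most two splits increase it. Fewer than $4re$ stubs have been used before any such step. Below, neighbourhoods and sides refer to the current $J$.

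Let $X_0$ and $X_1$ be the smallest and largest $uv$-sides. The sets $X_0$ and $X_1^*$ have fewer than $k$ neighbours in $H$, so they have stubs. They are also fragments with at most $k-2$ neighbours in the original $J$. By (ii), there are free stubs $x\in X_0$ and $y\in X_1^*$. If $X_0$ has more than $D$ free stubs, then by (5) we can split $y$ with one of them, and we are done. Assume it has at most $D$.

Let $A$ be the set of free partners of $x$. For $a\in A$, we may assume that splitting $x,a$ leaves some side intact. Let $X_a$ be the smallest such side, so that $a\in X_a^+$. If $X_a$ has more than $D+2$ free stubs, then after this split it still contains a free partner of $y$, by (5). Splitting $y$ with that partner destroys all remaining sides. So suppose, for a contradiction, that each $X_a$ has at most $D+2$ free stubs.

Take $j$ openly disjoint $uv$-paths. A side has exactly one neighbour on each path, and contains the part of the path before it. For each path choose a set $X_a$ reaching furthest along it. Let $W$ be the union of these sets and $X_0$. Then $W$ is a side, and $N(X_a)\subseteq W^+$ for every $a\in A$. Hence, if $a\in A$ is outside $W^+$, its component in $J-N(W)$ lies in $X_a$. There are at most $e+1$ components.

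We now count the free stubs. At most $(k-1)(D+2)$ are in $W$, and at most $rk$ are in $N(W)$. Outside $W^+$, at most $(e+1)(D+2)$ are in $A$ and at most $D$ are not. The total is at most $(k+e+2)(D+2)\le3rk(k+e+2)$, contrary to (i). □

### 4.2 Augmenting Connectivity by One

**Lemma 4.2.** *Let $(H,m)$ be a $k$-extension, where $H$ is $(k-1)$-connected and $m(V)\ge16k^3$. Then admissible splits lead to a clean pair satisfying (R1).*

*Proof.* We apply the preceding lemmas with $r=1$. In particular, each $T_z$ has just one stub and $k-1$ neighbours. Call a stub *active* if it lies in a small cut, and *passive* otherwise. Adding edges keeps a passive stub passive. We must reach an extension with no active stubs and at least $2k$ passive ones.

Let $z$ be active. We first observe that
$$\text{every fragment $X$ with $n(X)=k-1$ and $z\in N(X)$ meets }N(T_z).\tag{6}$$
Otherwise $X\cap T_z$ would contain a neighbour of $z$, have no stub, and have all its neighbours in $N(X)$, contrary to (3).

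By (6), a small cut containing $z$ separates two vertices of $N(T_z)$. So $k\ge3$, and this cut meets $T_y$ for each twin $y$ of $z$. By Lemma 2.3,
$$\text{all but at most $2k$ stubs are partners of an active stub.}\tag{7}$$
Moreover, $H-z$ is $(k-2)$-connected, so (6) lets us apply Lemma 2.1 to $H-z$, with target $k-1$ and the indicator function of $N(T_z)$. This gives $a_{k-1}(H-z)\le k-2$.

While there are fewer than $4k$ passive stubs, we create another as follows. Choose an active $z$, protect the passive stubs, and apply Lemma 4.1 to $H-z$ with $e=k-2$. This makes $z$ passive and uses at most $L=4(k-2)$ stubs. There are at most $4k$ such rounds, so at the start of each the number $\alpha$ of active stubs satisfies
$$\alpha\ge16k^3-4kL-4k=16k^3-16k^2+28k.$$
Thus condition (i) holds. We show that (ii) holds for some choice of $z$.

Suppose not. Then each active $z$ has a fragment $X_z$ of $H$, with $n(X_z)=k-1$ and $z\in N(X_z)$, that contains a passive stub and at most $L$ active ones. Each $X_z^+$ has fewer than $5k$ active stubs. By averaging, some active stub $v$ lies in $X_z^*$ for at least $\alpha-5k$ choices of $z$.

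Fix a passive stub $w$ and $k-1$ openly disjoint $wv$-paths. If $w\in X_z$ and $v\in X_z^*$, then $z$ lies on one of the paths, and the vertices before it are in $X_z$. So $z$ is among the first $L+1$ active stubs on that path. Summing over $w$ gives
$$\alpha-5k\le4k(k-1)(L+1)\le16k(k-1)^2,$$
which contradicts the bound on $\alpha$.

We therefore obtain at least $4k$ passive stubs. By (7), we can split active stubs with each other until at most $2k$ remain. Then, as long as there is an active stub, we split it with any partner. This takes at most $2k$ splits, each using at most one passive stub. Before each of them there are at least $2k+2$ stubs, so (7) supplies a partner. At least $2k$ passive stubs are left. □

### 4.3 Augmenting Connectivity by at least Two

**Lemma 4.3.** *Let $(G,m)$ be a $k$-extension, where $G$ is $(k-r)$-connected, $2\le r\le k$ and $t=m(V)\ge\theta(k,r)$. Then some sequence of splits leads to a robust clean pair.*

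*Proof.* As in [5, Section 4.4], choose $\mu\le m$ such that $(G,\mu)$ is a $(k-1)$-extension. Colour the stubs counted by $\mu$ red. At least $t/r$ stubs are not red. This is clear if $\mu(V)\le3rk$. Otherwise, each maximal tight set of $(G,\mu)$ has at most $r-1$ red stubs by Lemma 2.2, and at least one other stub by (3).

From now on $H$, $m$ and $\mu$ denote the current graph and stubs. It suffices to reach a $k$-extension with
$$m(V)\ge \frac{t}{9r},\qquad\mu(V)\le3rk,\qquad n(X)+\mu(X)\ge k-1\ \text{ for all }X\ne\emptyset.\tag{8}$$
Indeed, Lemma 2.1 then gives $a_{k-1}(H)\le3rk$. Apply Lemma 4.1 with $J=H$, $e=3rk$ and all stubs free. The bound in (i) is at most $18r^2k^2$, whereas $m(V)\ge20r^2k^2$. We obtain a $(k-1)$-connected graph with at least $30k^3-12r^2k\ge16k^3$ stubs, and Lemma 4.2 applies.

While $\mu(V)>3rk$, take a red stub $x$ and split it with a red stub that is its partner in both $(H,m)$ and $(H,\mu)$. If this is always possible, we reach (8). So suppose that $x$ has no such partner.

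A red twin $y$ of $x$ in $(H,m)$ cannot be a partner of $x$ in $(H,\mu)$. To see this, note that a tight set $Y\ni x$ of $(H,\mu)$ has $n(Y)\le k-2$, so $y\in Y^+$ by (4). Applying Lemma 2.3 to both extensions, we deduce that $x$ has $c\ge\mu(V)-2rk>k$ twins in $(H,\mu)$.

Thus there are a set $K$ of size $k-2$ and components $C_1,\dots,C_c$ of $H-K$, each with neighbourhood $K$ and exactly one red stub. By (2), no tight set of $(H,m)$ meets $K$, so $K$ has no stubs.

Call a split a *join* if its stubs lie in different components of $H-K$. Then
$$\text{joins preserve $f(X)\ge k$ for all nonempty }X\subseteq V-K.\tag{9}$$
Indeed, a join lowers $f(X)$ only if $X$ meets both components. If $C$ is one of them, then $f(X)\ge f(X\cap C)+f(X-C)-|K|\ge k+2$.

In particular, each component of $H-K$ has at least two stubs, and this stays true under joins. Before performing any joins, call a component a *link* if it has exactly two stubs. Every link has neighbourhood $K$. Let $\lambda$ be the number of links and $\sigma$ the number of stubs outside them, so that $2\lambda+\sigma=m(V)\ge t/r$.

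**Case 1.** $\lambda\le\sigma$.

For $i=1,\dots,c-k$, join the red stub of $C_i$ to a non-red stub of $C_{i+1}$. Since $c\le\lambda+\sigma/3$, at least $\sigma/3\ge t/(9r)$ stubs remain. At most $2rk+k\le3rk$ of them are red.

The sets $C_i$ now form $k$ components of $H-K$, each with neighbourhood $K$ and a red stub. By (2), every $X$ meeting $K$ has $n(X)+\mu(X)\ge k$. Together with (9), this shows that $(H,m)$ is still a $k$-extension.

It remains to check the last condition of (8) for $X\subseteq V-K$. If $X$ meets no $C_i$, nothing has changed. Otherwise let $i$ be the largest index with $X\cap C_i\ne\emptyset$. Either $X\cap C_i$ has at least $k-1$ neighbours in $C_i\cup K$, or it has $k-2$ and contained the red stub of $C_i$. That stub is still present, or has given $X$ a neighbour in $C_{i+1}$. Hence (8) holds.

**Case 2.** $\lambda>\sigma$.

Here we build a robust clean pair directly. Note that $\lambda>t/(3r)\ge90k^3$. Use joins to merge one link and all the components that are not links into one component $M$. Let its remaining stubs be $v_1,\dots,v_p$. Then $2\le p\le\max\{\sigma,2\}<\lambda$.

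Divide the other $\lambda-1$ links into $p$ nonempty groups. If $p<2k$, give each group at least $k$ links. Join the links of the $i$th group in a chain $P_i$, and join one end of the chain to $v_i$. Now $H-K$ is connected, $N(P_i)=K\cup\{v_i\}$, and $P_i$ has a single stub $z_i$. We claim that $H$ and $S=\{z_1,\dots,z_p\}$ form a robust clean pair. Let $Z$ be a small cut.

Suppose first that $K\subseteq Z$. Then $Z=K\cup\{v\}$ for some $v\notin K$, and each component of $H-Z$ has a stub by (9). If $v\in M$, then $Z$ misses $S$ and each component contains a whole chain. If $v\in P_i$, then all stubs other than $z_i$ lie in the component containing $M$. So there are exactly two components, and $z_i$ lies in the second.

Suppose next that $K\not\subseteq Z$. Since $Z$ misses some link, $K-Z$ lies in one component $Y$ of $H-Z$. Any other component $X$ contains some $z_i$, by (9). Also by (9), $X\cap P_i$ has at least $k-1$ neighbours. All of them except possibly $v_i$ lie in $Z\cap(P_i\cup K)$. If $v_i$ is one of them, then $v_i\notin Y$, and so $Z$ meets $M$, because $M$ is connected and adjacent to $K-Z$. Whether or not $v_i$ is one of them, we obtain $|Z|=k-1$ and $Z\subseteq P_i\cup K\cup M$. The other chains lie in $Y$. So $Z$ misses $S$ and leaves exactly two components, both with stubs.

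Thus the pair is clean. If $p\ge2k$ it satisfies (R1). Otherwise every chain has at least $k$ vertices, and it satisfies (R2). □

*Proof of Theorem 1.1.* Let $(G,m)$ be a $k$-extension. Lemma 2.1 gives $m(V)>a_k(G)\ge\theta(k,r)$, so $m(V)=t(G)$ by Lemma 2.2. Lemma 4.2 or Lemma 4.3 produces a robust clean pair. The formula follows from Theorem 3.3 and (1).

Now let $r=1$, and suppose $\delta(K)>0$. Then $\delta(K)=1$ and $K$ has a vertex of degree $k-1$. If $b(K)\ge2$, this vertex is adjacent to every component of $G-K$. Hence $b(K)+\delta(K)-1\le k<a_k(G)$, and such sets $K$ do not affect the maximum. □

## 5 Algorithmic aspects

The proofs above are constructive. We now bound the time they require.

*Proof of Theorem 1.2.* By a *flow* we mean a computation of $O(k)$ augmenting paths, which takes time $O(k|V|^2)$. One flow minimises $f(X)$ over the sets containing a given vertex, or shows that the minimum exceeds $k$. So $O(1)$ flows test a split for admissibility or find a set $T_x$. Likewise, $O(1)$ flows find the smallest and largest sides, or decide whether a fragment $X_{xy}$ as in Lemma 3.1 exists.

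First compute the connectivity of $G$, capped at $k$, with $O(k|V|)$ flows. We may assume that it is $k-r$ with $r\ge1$. Since $\theta$ increases with $r$, this choice of $r$ gives the lowest threshold. Next find a $k$-extension with $O(|V|)$ flows, by starting from $m\equiv k$ and lowering each value in turn as far as (3) allows.

If $m(V)<\theta(k,r)$, test every set of new edges on the support of $m$. This finds an optimum by Lemma 2.1(a), in time $O(c_k|V|^3)$. By Lemma 2.1, this case does not arise when $a_k(G)\ge\theta(k,r)$.

Otherwise follow Sections 4 and 3, which need only the bound $m(V)\ge\theta(k,r)$. The result is optimal by (1). Let $s$ be the size of the support of $m$. Since $m(V)\le rs$, we have $k^3\le s$ and $r^2k^2\le s$. The costs are as follows.

- There are at most $rs$ splits. A search for a partner takes $O(s)$ flows. So does an application of Lemma 3.1, whose proof examines only the pairs meeting a fixed $\{x,y\}$.
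- In Lemma 4.1, the chosen edges come from Lemma 2.1(b). Start with all new edges on the relevant support, which has at most $3rk$ vertices, and delete unnecessary ones. This takes $O(r^2k^2)=O(s)$ flows. Each of the at most $re$ subsequent steps takes $O(s)$ flows. The application in Lemma 4.3 therefore takes $O(s^2)$ flows.
- In each of the at most $4k$ rounds of Lemma 4.2, try the active stubs $z$ in turn, and undo any attempt that cannot be completed. An attempt takes $O(ks)$ flows.
- By (6), a stub $z$ is active exactly when two vertices of $N(T_z)$ can be separated in $H-z$ by $k-2$ vertices. So the active stubs can be recomputed with $O(k^2s)$ flows after each of the at most $s$ retained splits of Lemma 4.2.
- A join or an exchange takes time $O(|V|^2)$.

In total this is the time of $O(k^2s^2)$ flows, that is, $O(k^3s^2|V|^2)$. As $k^3\le s\le|V|$, the whole algorithm takes time $O(|V|^5)$ in this case.

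Finally, Lemma 2.2 and (1) give $s\le m(V)\le\max\{r(k+1),2a_k(G)\}$. So if $a_k(G)$ is bounded by a function of $k$, the algorithm takes time $O(c_k|V|^3)$ in either case. □
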